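# Classical Optimal Designs for Multiphase Diffusion with Non-Radial Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the total energy of several stationary diffusion problems over all mixtures of $N$ materials in a ball or an annulus. For radial sources on a ball, Grbac, Ivec and Vrdoljak obtained classical solutions from a simplified concave problem. We extend their result to annuli, and then pass to families of sources that are rotation invariant only as a whole. If the non-radial sources are weak, then under transversality and symmetry assumptions the homogenized problem has a unique solution, and this solution is classical. For isotropic materials of low contrast the same holds with no restriction on the size of the non-radial sources, provided an explicit inequality holds on the interfaces. If the inequality is reversed, no concentric arrangement is optimal. The new solutions obey a modified level set rule and a quadratic stability estimate, and in general they do not solve the simplified problem.

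## 1. Introduction

When conducting materials are arranged in a body so as to optimize an energy, it usually pays to mix them on ever finer scales. The problem is then relaxed by admitting composites [10, 12]. An optimal design made of the pure materials alone is called classical. Such designs are rare (see [2]), and the known ones serve as tests for numerical methods.

For energy maximization, the basic example is due to Murat and Tartar [10]: two isotropic materials in a ball with a constant source. Vrdoljak [13] treated several radial sources, and later random sources [14]. Kunštek and Vrdoljak [8] found classical solutions for some two-phase problems on annuli. The closest result to ours is that of Grbac, Ivec and Vrdoljak [6], who allow any number of anisotropic materials. They study a simplified problem (T), show that its solutions fill the regions between level sets of the flux, and solve the homogenized problem (A) on a ball with radial sources.

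This approach works because radial sources produce parallel fluxes, so that (A) and (T) have the same value. Rotation invariance of the energy is a much weaker property. It holds, for instance, for the sources $1,\varepsilon x_1,\dots,\varepsilon x_d$, and for the sources $x_1,\dots,x_d$. For such families the two values differ in general. One faces a nonconvex vectorial problem of Kohn–Strang type [7], and averaging over rotations is not available.

The aim of this paper is to solve (A) for such families in two regimes: weak non-radial sources at arbitrary contrast, and arbitrary invariant families at low contrast. The conclusions are exact for all small values of the parameter, and optimality holds against all composites. Low contrast asymptotics were developed by Allaire and Gutiérrez [1]. Laurain [9] obtained exact low contrast optimizers for the first eigenvalue in a ball, a problem with a single state.

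Section 2 recalls the two problems and the results of [6]. Section 3 completes the case of radial sources. Section 4 states the main result, Theorem 4.1, and its converse, Theorem 4.2. They are proved in Section 5, and Section 6 gives examples.

## 2. The Problem and Its Two Relaxations

Let $d\ge2$. The domain $\Omega\subset\mathbb R^d$ is either the ball $\{|x|<R\}$, in which case $R_0=0$, or an annulus $\{R_0<|x|<R\}$ with $R_0>0$. We write $r=|x|$, $e=x/r$ and $\Pi=\mathbf I-e\otimes e$. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

There are $N\ge2$ materials, with symmetric positive definite conductivities $M_j$ and volumes $q_j>0$, where $\sum q_j=|\Omega|$. Let $\lambda_j$ and $b_j$ be the smallest and largest eigenvalues of $M_j$, and let $a_j=1/\lambda_j$. As in [6], we assume $\lambda_1<\dots<\lambda_N$.

Let $\mathcal T$ be the set of measurable $\theta:\Omega\to[0,1]^N$ with $\sum_j\theta_j=1$ and $\int_\Omega\theta_j=q_j$. Put
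$$
a(\theta)=\sum_j\theta_ja_j,\qquad b(\theta)=\sum_j\theta_jb_j,\qquad \Theta_k(\theta)=\theta_1+\dots+\theta_k .
$$
A *classical design* is a pair $(\chi,A)$, where $\chi\in\mathcal T$ takes values in $\{0,1\}^N$ and $A=\sum_j\chi_j\,O^\top M_jO$ for a measurable rotation field $O$.

Given sources $f_1,\dots,f_m$, the state $u=(u_1,\dots,u_m)$ and the energy are defined by
$$
-\operatorname{div}(A\nabla u_i)=f_i,\quad u_i\in H^1_0(\Omega),\qquad J(A)=\sum_i\langle f_i,u_i\rangle .
$$
Positive weights can be absorbed into the sources. We regard $\nabla u$ and the flux $\sigma=\nabla u\,A$ as $m\times d$ matrices.

Let $\mathcal A$ be the set of pairs $(\theta,A)$ such that $\theta\in\mathcal T$ and, almost everywhere, $A(x)$ is the effective conductivity of a mixture with proportions $\theta(x)$. We use the following standard facts [12].

- The set $\mathcal A$ contains the simple laminates with measurable proportions and directions.
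- Every element of $\mathcal A$ is a limit of classical designs, weakly-$*$ in $\theta$ and in the sense of $H$-convergence in $A$. The volumes can be kept exact, since changes on sets of vanishing measure do not affect the limit.
- $J$ is continuous under $H$-convergence, and convergence in $L^2$ implies $H$-convergence.

The two problems are
$$
J(A)\to\max,\qquad(\theta,A)\in\mathcal A,\tag{A}
$$
$$
I(\theta):=J\big(a(\theta)^{-1}\mathbf I\big)\to\max,\qquad\theta\in\mathcal T.\tag{T}
$$

For $0\le\psi\in L^1(\Omega)$, define the thresholds
$$
\alpha_k=\min\{\alpha\ge0:\ |\{\psi>\alpha\}|\le q_1+\dots+q_k\},\qquad k=1,\dots,N-1.
$$
The main theorem of [6], Theorem 4.1 there, says that $\theta$ maximizes $\int_\Omega a(\theta)\psi$ over $\mathcal T$ if and only if
$$
\mathbf 1_{\{\psi>\alpha_k\}}\le\Theta_k(\theta)\le\mathbf 1_{\{\psi\ge\alpha_k\}}\quad\text{a.e.},\qquad k=1,\dots,N-1.\tag{1}
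$$
It is linked to the two problems as follows.

**Lemma 2.1** ([6, Section 3]). *Problem (T) has a solution, and all solutions have the same flux $\sigma^*$.*

*(a) A function $\theta\in\mathcal T$ solves (T) if and only if (1) holds for $\psi=|\sigma^*|^2$ and $a(\theta)\sigma^*$ is the gradient of an element of $H_0^1(\Omega;\mathbb R^m)$.*

*(b) Every $(\theta,A)\in\mathcal A$ satisfies $J(A)\le\max_{\mathcal T}I$. Equality holds if and only if $\theta$ solves (T) and $\sigma^*A^{-1}=a(\theta)\sigma^*$. In that case the flux of $A$ is $\sigma^*$.*

## 3. Radial Sources on Balls and Annuli

On a ball, every radial solution of (1) solves (T) [6, Section 5]. On an annulus there are $m$ further constraints, but they can always be met by a classical design.

**Theorem 3.1.** *Let $f_1,\dots,f_m\in H^{-1}(\Omega)$ be radial. Then $\sigma^*=s^*(r)\otimes e$. With $\psi=|s^*|^2$, a function $\theta\in\mathcal T$ solves (T) if and only if (1) holds, $a(\theta)$ is radial on $\{\psi>0\}$, and, when $\Omega$ is an annulus,*
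$$
\int_{R_0}^Ra(\theta)s^*\,dr=0.\tag{2}
$$
*Problems (A) and (T) have the same value, and (A) has a classical solution with radial $\chi$.*

*Proof.* The flux $\sigma^*$ is unique, so it is equivariant under the orthogonal group and has the stated form. If $a(\theta)s^*\otimes e=\nabla u$, then $u$ has no tangential derivatives and is radial. Hence $a(\theta)s^*$ is radial, and on an annulus the boundary conditions give (2). Conversely, under these conditions $u=-\int_r^Ra(\theta)s^*$ belongs to $H_0^1$. Lemma 2.1(a) now gives the characterization.

The three conditions survive averaging over spheres, so (T) has a radial solution $\theta$. We use Lyapunov's convexity theorem in the form of [3]: given finitely many integrable radial functions $g$, there is a radial partition $\chi$ with $\int\chi_jg=\int\theta_jg$ for all $j$ and all these $g$. Take $g=1$, $g=\psi$ and, on an annulus, $g=r^{1-d}s_i^*$.

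Then $\chi\in\mathcal T$ maximizes $\int a(\chi)\psi$ and inherits (2), so it solves (T). Rotate each $M_j$ measurably so that $e$ is an eigenvector for $\lambda_j$. By Lemma 2.1(b), the resulting classical design has energy $\max I$. ∎

Together with Lemma 2.1(b), this describes all solutions of (A) for radial sources.

## 4. Rotation Invariant Problems

A *block of degree $\ell$* is a family of sources $h(r)Y(e)$, where $h\in L^\infty(R_0,R)$ is fixed and $Y$ runs through an orthonormal basis of the spherical harmonics of degree $\ell$. A block of degree zero is a radial source. From now on the sources form a finite union of blocks.

This covers every finite family of bounded sources whose kernel $\sum_if_i(x)f_i(y)$ is invariant under the orthogonal group. Indeed, $J$ depends only on this kernel. By Schur's lemma, the corresponding finite rank operator acts in each degree on the radial variable alone, and diagonalizing it produces blocks.

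We also assume from now on that $M_j$ has eigenvalues $\lambda_j,b_j,\dots,b_j$. This holds for all isotropic materials, and for all materials when $d=2$. A classical design is *concentric* if $\chi$ is radial and
$$
A=a^{-1}e\otimes e+b\,\Pi,\qquad a=a(\chi),\quad b=b(\chi).
$$
For such a design we define the radial flux $s\in\mathbb R^m$ and the tangential gradient $\tau=\nabla u\,\Pi$, so that
$$
\nabla u=a\,s\otimes e+\tau,\qquad\sigma=s\otimes e+b\,\tau .
$$
We put $S=|s|^2$ and $T=|\tau|^2$.

The state belonging to the source $hY$ is $U(r)Y$. Its radial flux is $V(r)Y$ and its tangential gradient is $U\nabla Y$, where
$$
U'=aV,\qquad(r^{d-1}V)'=r^{d-1}\big(\Lambda b\,r^{-2}U-h\big),\qquad\Lambda=\ell(\ell+d-2).\tag{3}
$$
Fix $r_*>0$ with $r_*\ge R_0$. The energy estimate bounds $U$ and $V$ in $L^2(r_*,R)$. Then (3) bounds them in $H^1$, and a second use of (3) gives
$$
\|U\|_{W^{1,\infty}(r_*,R)}+\|V\|_{W^{1,\infty}(r_*,R)}\le C\|h\|_\infty,\tag{4}
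$$
uniformly over concentric designs.

By the addition theorem, $\sum Y^2$ is constant on each block, and hence $\sum Y\nabla Y=0$. By rotation invariance, $\sum\nabla Y\otimes\nabla Y$ is a constant multiple of $r^{-2}\Pi$. Therefore $S$ and $T$ are radial and locally Lipschitz for $r>0$, and
$$
\tau^\top s=0,\qquad\tau^\top\tau=\frac{T}{d-1}\,\Pi.\tag{5}
$$

We consider two regimes. Each has a small parameter, which we write as $\varepsilon\gamma$, and a limiting function $\psi$.

**(W) Weak non-radial sources.** The materials are fixed and $\gamma=1$. Every block of positive degree is multiplied by a small $\varepsilon>0$. The function $\psi$ is $|\sigma^*|^2$ for the radial sources alone. If $\psi$ has a zero in $[R_0,R]$, as it always does on a ball, we assume that $M_N$ is isotropic.

**(L) Low contrast.** The sources are fixed and $\varepsilon=1$. The materials are $M_j=(1+\gamma\nu_j)\mathbf I$, where $0\le\nu_1<\dots<\nu_N$ are fixed and $\gamma>0$ is small. The function $\psi$ is $S_0+T_0$, where $S_0,T_0$ are the functions $S,T$ for $A=\mathbf I$.

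In both cases $\psi$ is continuous on $[R_0,R]$. Let $\alpha_k$ be its thresholds. We assume that they are crossed transversally.

**(N)** If $\rho\in[R_0,R]$ and $\psi(\rho)=\alpha_k$ for some $k\le N-1$, then $R_0<\rho<R$, the function $\psi$ is $C^1$ near $\rho$, and $\psi'(\rho)\ne0$.

If $\psi$ is piecewise $C^1$ with finitely many critical points, (N) excludes only finitely many values of each sum $q_1+\dots+q_k$.

Under (N) we have $\alpha_1>\dots>\alpha_{N-1}>0$, and (1) determines a single radial partition $\chi^*$. It has finitely many interfaces, at radii $\rho_1,\dots,\rho_K$. The $i$-th interface has *type $k$* if $\psi(\rho_i)=\alpha_k$, and it then separates materials $k$ and $k+1$. Finally, put
$$
\kappa_k=\frac{b_{k+1}-b_k}{a_k-a_{k+1}} .
$$
For isotropic materials, $\kappa_k=\lambda_k\lambda_{k+1}$.

**Theorem 4.1.** *Consider (W) or (L), and assume (N). In case (L) assume also that*
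$$
T_0(\rho_i)<(d-1)S_0(\rho_i),\qquad i=1,\dots,K.\tag{6}
$$
*Then there is $c>0$ such that the following holds for all sufficiently small $\varepsilon\gamma$.*

*(a) Problem (A) has exactly one solution $(\chi^0,A^0)$. It is classical and concentric, with $K$ interfaces whose radii tend to $\rho_1,\dots,\rho_K$ as $\varepsilon\gamma\to0$. With $S,T$ computed for this design, there are numbers $t_k$ such that*
$$
\Theta_k(\chi^0)=\mathbf 1_{\{S+\kappa_kT>t_k\}},\qquad k=1,\dots,N-1.\tag{7}
$$

*(b) Every $(\theta,A)\in\mathcal A$ satisfies $J(A^0)-J(A)\ge c\gamma\,\|\theta-\chi^0\|_{L^1}^2$.*

*(c) If $T>0$ on at least one interface, then $\max_{\mathcal A}J<\max_{\mathcal T}I$, where both problems are formed with all the sources.*

For radial sources $T=0$, and (7) reduces to the rule (1) of [6]. Part (c) shows that the new solutions cannot be obtained through (T). The next theorem shows that (6) is sharp, apart from the case of equality.

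**Theorem 4.2.** *(a) Let the materials be isotropic, of any contrast, and let a concentric design solve (A). Suppose that materials $j<k$ both occupy positive measure in every neighbourhood of a sphere $\{r=r_0\}$, where $R_0<r_0<R$. Then*
$$
\lambda_k^2\,T(r_0)\le(d-1)S(r_0).
$$

*(b) Consider (L) and assume (N). If $T_0(\rho_i)>(d-1)S_0(\rho_i)$ for some $i$, then for small $\gamma$ no concentric design solves (A).*

We do not know whether a non-concentric classical solution can exist in case (b).

**Remark 4.3.** The difficulty in Theorem 4.1 is that a competitor may replace an interface by a microstructured layer. For a layer of thickness $t$, the first-order loss is only of order $t^2$, while a crude bound for the possible gain is of order $t$. No small coefficient in front of the gain makes up for this. We control the gain by the null Lagrangian $\operatorname{tr}(G^2)-(\operatorname{tr}G)^2$, which comes from Tartar's proof of optimal bounds [11]. Here it is applied in a moving frame built from $s$ and $\tau$.

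## 5. Maximum Points of $J$ on $\mathcal A$

Until the end of the proof of Theorem 4.1, we work under its hypotheses. Constants $c,C>0$ depend neither on the small parameter nor on the competing design.

Let $D_i=\{|r-\rho_i|<\delta\}$, $D_i'=\{|r-\rho_i|<2\delta\}$ and $D'=\bigcup_i D_i'$. Fix $\delta$ so small that the closures of the $D_i'$ are disjoint subsets of $\{R_0<r<R\}$, on which $\psi$ is $C^1$, $|\psi'|\ge c$ and $\psi\ge\alpha_{N-1}/2$. In case (L), condition (6) lets us also choose $p_i>0$ and $\eta\in(0,1/4)$, after decreasing $\delta$, so that
$$
\max\Big\{\frac{p_i}{S_0},\ \frac{T_0}{(d-1)p_i}\Big\}\le1-4\eta\quad\text{on }D_i'.\tag{8}
$$

We first construct the candidate.

**Lemma 5.1.** *For small $\varepsilon\gamma$ there is a concentric design $(\chi^0,A^0)$, obtained from $\chi^*$ by moving the interfaces to radii $r_i\to\rho_i$, with the following properties.*

*(i) In $\Omega$ we have $|s|\le C$ and $|\tau|\le C\varepsilon$. Uniformly in $\Omega$, $S\to\psi$ in case (W), and $(S,T)\to(S_0,T_0)$ in case (L).*

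*(ii) On $D'$ we have $S\ge c$. The $W^{1,\infty}(D')$ norm of $s$ is at most $C$, and those of $\tau$ and $\operatorname{div}\tau$ are at most $C\varepsilon$.*

*(iii) There are numbers $t_k$ for which (7) holds and*
$$
|S+\kappa_kT-t_k|\ge c\operatorname{dist}(x,\Gamma_k),
$$
*where $\Gamma_k$ is the union of the interfaces of type $k$.*

*Proof.* Consider the concentric designs obtained by moving the interfaces of $\chi^*$ to radii with $|r_i-\rho_i|\le\delta/2$, subject to the volume constraints. They form a compact family on which $J$ is continuous. Let $(\chi^0,A^0)$ be a maximizer in this family.

For two concentric designs, testing each state equation with the other state gives
$$
J(\tilde A)-J(A)=\int\nabla\tilde u\,(A-\tilde A):\nabla u=\int(\tilde a-a)\,\tilde s\cdot s-(\tilde b-b)\,\tilde\tau:\tau .\tag{9}
$$
In case (L), comparison with the conductivity $\mathbf I$ yields, uniformly over all concentric designs,
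$$
J(A)=J(\mathbf I)-\gamma\nu_N\int\psi+\gamma\sum_{k<N}(\nu_{k+1}-\nu_k)\int\Theta_k(\chi)\psi+O(\gamma^2).\tag{10}
$$
The sum has $\chi^*$ as its only maximizer in $\mathcal T$. In case (W), $J(A)=I(\chi)+O(\varepsilon^2)$ for concentric designs, where $I$ is formed with the radial sources. By Lemma 2.1, $\chi^*$ is the only maximizer of this $I$. In both cases compactness gives $r_i\to\rho_i$.

Next we estimate the fields. In case (W), blocks of positive degree have $U,V=O(\varepsilon)$ in $W^{1,\infty}(r_*,R)$, by (4). A radial source has
$$
V=-r^{1-d}\Big(\int_{R_0}^r\rho^{d-1}h\,d\rho+C_0\Big).
$$
On a ball $C_0=0$. On an annulus $C_0$ is determined by $\int aV\,dr=0$, so it depends continuously on the radii. Thus $V$ converges in $W^{1,\infty}$ to the corresponding function for $\chi^*$.

In case (L), the functions $U,V$ differ by $O(\gamma)$ in $L^2(r_*,R)$ from those for $A=\mathbf I$. Subtracting the two systems (3) and arguing as for (4) improves this to $O(\gamma)$ in $W^{1,\infty}(r_*,R)$. This estimate holds uniformly over all concentric designs.

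If $\Omega$ is a ball, then in both cases $A^0$ is a constant multiple of $\mathbf I$ on a fixed neighbourhood of the origin. Apply there the interior gradient estimate for Poisson's equation. In case (W) it shows that the non-radial states have gradients $O(\varepsilon)$. In case (L) it shows that the gradients differ by $O(\gamma)$ from those for $A=\mathbf I$.

Since $\operatorname{div}(U\nabla Y)=-\Lambda r^{-2}UY$, we obtain (i) and (ii). We also see that $\psi_k:=S+\kappa_kT$ tends to $\psi$ uniformly in $\Omega$ and in $W^{1,\infty}(D')$.

Suppose that interfaces $i$ and $i'$ both have type $k$. Move them so that material $k$ gains volume $t$ at the first and loses volume $t$ at the second. This is allowed for small $t$ of either sign. As $t\to0$ the fields converge in $L^2$, and by (4) they converge uniformly on $D'$. By (9), $J$ changes by
$$
t\,(a_k-a_{k+1})\big(\psi_k(r_i)-\psi_k(r_{i'})\big)+o(t).
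$$
Hence $\psi_k$ takes a single value $t_k$ on $\Gamma_k$, and $t_k\to\alpha_k$.

On a shell $D_i$ of type $k$, the derivative $\psi_k'$ has the sign of $\psi'$, and $|\psi_k'|\ge c$. Outside these shells $|\psi-\alpha_k|\ge c$, so $\psi_k-t_k$ has the sign of $\psi-\alpha_k$ and is bounded away from zero. This proves (iii). ∎

From here to the end of the proof of Theorem 4.1, the fields $s,\tau,S,T$ are those of $(\chi^0,A^0)$. The next lemma is the key estimate.

**Lemma 5.2.** *Let $w\in H^1(D_i';\mathbb R^m)$, let $\xi\in L^2(D_i')$ vanish outside $D_i$, and put $W=\nabla w-\xi\,s\otimes e$. For every constant $p>0$,*
$$
2\Big|\int_{D_i}\xi\,\tau:W\Big|\le\int_{D_i'}\max\Big\{\frac pS,\frac T{(d-1)p}\Big\}|W|^2+C\Big(p+\frac{\varepsilon^2}p\Big)\int_{D_i'}|w|\,(|w|+|W|),
$$
*with $C$ independent of $p$.*

*Proof.* Write $\mu=p+\varepsilon^2/p$, so that $\varepsilon\le\mu$. Fix $\zeta\in C_c^\infty(D_i';[0,1])$ with $\zeta=1$ on $D_i$. For either sign, define the $d\times m$ matrix field
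$$
P=\frac{\sqrt p}{S}\,e\otimes s\pm\frac1{\sqrt p}\,\tau^\top .
$$
By (5),
$$
Ps=\sqrt p\,e,\qquad PP^\top=\frac pS\,e\otimes e+\frac T{(d-1)p}\,\Pi .
$$
So the maximum in the statement is the square of the operator norm of $P$. Also $\|P\|_{W^{1,\infty}}\le C\sqrt\mu$ by Lemma 5.1(ii).

Denote the columns of $P$ by $P_l$. Since $\zeta\xi=\xi$,
$$
\nabla(\zeta Pw)=\sqrt p\,\xi\,e\otimes e+G,\qquad G=\zeta PW+\sum_lw_l\nabla(\zeta P_l).
$$
It follows that $\int|G|^2$ is bounded by the right-hand side of the asserted inequality.

Let $\mathcal N(G)=\operatorname{tr}(G^2)-(\operatorname{tr}G)^2$. Its integral vanishes on gradients of compactly supported $H^1$ vector fields. Moreover,
$$
\mathcal N(G)\le|G|^2,\qquad\mathcal N(t\,e\otimes e+G)=\mathcal N(G)-2t\,\Pi:G .
$$
Therefore $2\sqrt p\int\xi\,\Pi:G\le\int|G|^2$.

For a scalar $g$ we have $\Pi:\nabla(ge)=(d-1)g/r$. For the tangential field $\tau_l$, the $l$-th row of $\tau$, we have $\Pi:\nabla\tau_l=\operatorname{div}\tau_l$. Hence, on $D_i$,
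$$
\sqrt p\;\Pi:G=\pm\,\tau:W+z\cdot w,\qquad z=\frac{(d-1)p}{rS}\,s\pm\operatorname{div}\tau ,
$$
and $\|z\|_{W^{1,\infty}(D_i')}\le C\mu$. We have shown that
$$
\pm2\int\xi\,\tau:W\le\int|G|^2+2\Big|\int\xi\,z\cdot w\Big| .\tag{11}
$$

The last integrand is a radial derivative up to admissible errors, as in Goh's transformation [4]. Put
$$
\phi=\frac{s\cdot w}S,\qquad\Phi=\phi\,z\cdot w-\tfrac12(z\cdot s)\phi^2\in W^{1,1}(D_i').
$$
From $\partial_rw=\xi s+We$ we get
$$
\partial_r\phi=\xi+O(|w|+|W|),\qquad\partial_r(z\cdot w)=\xi\,z\cdot s+O\big(\mu(|w|+|W|)\big).
$$
In $\partial_r\Phi$ the two terms $\xi\phi\,z\cdot s$ cancel, so
$$
\partial_r\Phi=\xi\,z\cdot w+O\big(\mu|w|(|w|+|W|)\big).
$$
Multiply by $\zeta$ and integrate. Since $\int\zeta\,\partial_r\Phi=-\int\Phi\operatorname{div}(\zeta e)$ and $|\Phi|\le C\mu|w|^2$, the last term in (11) is at most $C\mu\int|w|(|w|+|W|)$. ∎

*Proof of Theorem 4.1.* In Steps 1–5, $(\chi,A)$ is an arbitrary classical design with state $u$. The state and flux of $A^0$ are $u^0$ and $\sigma^0$.

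**Step 1. An exact identity.** Write $a=a(\chi)$, $b=b(\chi)$, $a^0=a(\chi^0)$, $b^0=b(\chi^0)$, and put
$$
\hat a=a-a^0,\qquad\hat b=b-b^0,\qquad v=|\{\chi\ne\chi^0\}|,\qquad w=u-u^0,
$$
$$
B=A-(a^{-1}e\otimes e+b\,\Pi),\qquad F=a\,s\otimes e+\tau,\qquad Z=\nabla u-F=\nabla w-\hat a\,s\otimes e .
$$
The matrix $B$ measures the misalignment of the anisotropic materials, and it vanishes in case (L). We have
$$
FA=\sigma^0+\hat b\,\tau+FB.\tag{12}
$$
Insert $\nabla u=F+Z$ into $J(A)=\int(2\sigma^0:\nabla u-\nabla u\,A:\nabla u)$, and use $J(A^0)=\int(a^0S+b^0T)$. This gives
$$
J(A^0)-J(A)=L+\int\mathcal Q+2\int\hat b\,\tau:Z,\tag{13}
$$
where
$$
L=\int(\hat b\,T-\hat a\,S),\qquad\mathcal Q=FB:F+2FB:Z+ZA:Z .
$$

**Step 2. The term $L$.** Let $X_k=\Theta_k(\chi)-\Theta_k(\chi^0)$, which takes the values $0,\pm1$. Then $\int X_k=0$, and
$$
\hat a=\sum_{k<N}(a_k-a_{k+1})X_k,\qquad\hat b=-\sum_{k<N}\kappa_k(a_k-a_{k+1})X_k .
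$$
By (7),
$$
L=\sum_{k<N}(a_k-a_{k+1})\int|S+\kappa_kT-t_k|\,|X_k| .
$$
Let $E$ be the set of points $x$ such that, for some $k$, $X_k(x)\neq0$ and $x$ lies in no shell $D_i$ of type $k$. At such a point $\operatorname{dist}(x,\Gamma_k)\ge\delta/2$.

Since $|\{\operatorname{dist}(x,\Gamma_k)<t\}|\le Ct$, we also have $\int\operatorname{dist}(x,\Gamma_k)|X_k|\ge c\|X_k\|_{L^1}^2$. Using Lemma 5.1(iii) and $a_k-a_{k+1}\ge c\gamma$, we conclude that
$$
L\ge c\gamma\,(v^2+|E|).\tag{14}
$$
Outside $E$ we have $\hat b=-\kappa_k\hat a$ on each shell $D_i$ of type $k$, and $\chi=\chi^0=\chi^*$ off the shells $D_i$.

**Step 3. The term $\mathcal Q$.** In case (L), simply $\mathcal Q\ge|Z|^2$.

In case (W), put $\lambda=1/a$. At almost every point $A=b\,\mathbf I-(b-\lambda)n\otimes n$ for a unit vector $n$, so $B=(b-\lambda)(e\otimes e-n\otimes n)$. Let
$$
\beta=Be\cdot e=(b-\lambda)\big(1-(n\cdot e)^2\big).
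$$
Then $|B|^2=2(b-\lambda)\beta$. There are finitely many materials, so $c|B|^2\le\beta\le C|B|^2$.

From $\operatorname{tr}B=0$ and (5) we get $FB:F=\beta\,(a^2S-T/(d-1))$. From $Be=Ae-\lambda e$ we get
$$
\beta-A^{-1}Be\cdot Be=\lambda-\lambda^2A^{-1}e\cdot e=\frac\lambda b\,\beta .
$$
Completing the square with $\tilde Z=Z+a\,s\otimes A^{-1}Be$ therefore gives
$$
\mathcal Q=\tilde ZA:\tilde Z+\Big(\frac ab\,S-\frac T{d-1}\Big)\beta+2\,\tau B:Z\ \ge\ c\,(|Z|^2+S|B|^2)-C\varepsilon\,(|Z|^2+|B|^2).
$$

Outside $E$, materials $1,\dots,N-1$ occur only where $\psi\ge\alpha_{N-1}/2$. If $M_N$ is anisotropic, then $\psi\ge c$ everywhere by hypothesis. Thus $S\ge c$ on $\{B\ne0\}\setminus E$, and $\|B\|^2\le C(\int S|B|^2+|E|)$. Together with (14), this shows that in case (W), for small $\varepsilon$,
$$
L+\int\mathcal Q\ge c\,(v^2+|E|+\|Z\|^2+\|B\|^2).\tag{15}
$$

**Step 4. An estimate for $w$.** We claim that for every integer $\ell_0\ge1$,
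$$
\|w\|_{L^2(D')}\le\frac R{\ell_0}\|Z\|+C_{\ell_0}\,\gamma\,(\|Z\|+\|B\|+v).\tag{16}
$$
Write $w=w_++w_-$, where $w_-$ collects the spherical harmonics of degree at most $\ell_0$. Since $\nabla w\,\Pi=Z\Pi$, Poincaré's inequality on spheres gives $\|w_+\|\le(R/\ell_0)\|Z\|$.

Let $g=\mathbf 1_{D'}w_-$, and let $\varphi\in H^1_0(\Omega;\mathbb R^m)$ solve $-\Delta\varphi=g$. Only finitely many harmonics occur in $g$. By (3), their profiles $U,V$ are bounded in $H^1(r_*,R)$ by $C_{\ell_0}\|g\|$. If $\Omega$ is a ball, $\varphi$ is harmonic on a fixed neighbourhood of the origin. Hence $\|\nabla\varphi\|_{L^\infty(\Omega)}\le C_{\ell_0}\|g\|$.

By (12), the divergence-free field $\nabla u\,A-\sigma^0$ equals $ZA+\hat b\,\tau+FB$. Subtracting it from $\nabla w$, we obtain
$$
\|g\|^2=\int\nabla w:\nabla\varphi=\int\big[Z(\mathbf I-A)+\hat a\,s\otimes e-\hat b\,\tau-FB\big]:\nabla\varphi .
$$
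The bracket has $L^1$ norm at most $C\gamma(\|Z\|+\|B\|+v)$, because $\gamma=1$ in case (W) and $B=0$ in case (L). This proves (16).

**Step 5. The last term of (13).** Put $\xi=\hat a\,\mathbf 1_{\Omega\setminus E}$ and $W=\nabla w-\xi\,s\otimes e$. By Step 2, $\xi$ vanishes off the shells $D_i$. Also
$$
\tau:W=\tau:Z,\qquad\|W-Z\|\le C\gamma|E|^{1/2}.\tag{17}
$$
If $k(i)$ denotes the type of the $i$-th interface, then
$$
2\Big|\int\hat b\,\tau:Z\Big|\le\sum_i2|\kappa_{k(i)}|\,\Big|\int_{D_i}\xi\,\tau:W\Big|+C\varepsilon\gamma|E|^{1/2}\|Z\|.\tag{18}
$$

In case (W), apply Lemma 5.2 with $p=\varepsilon$, and (16) with $\ell_0=1$. Since $T\le C\varepsilon^2$, the right-hand side of (18) is at most
$$
C\varepsilon\,(v^2+|E|+\|Z\|^2+\|B\|^2).
$$
For small $\varepsilon$ this is absorbed by (15).

In case (L), apply Lemma 5.2 with $p=p_i$ on $D_i'$. We have $\kappa_k\to1$ and $(S,T)\to(S_0,T_0)$ uniformly. By (8), for small $\gamma$ the right-hand side of (18) is at most
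$$
(1-3\eta)\|W\|^2+C\|w\|_{L^2(D')}\big(\|w\|_{L^2(D')}+\|W\|\big)+C\gamma|E|^{1/2}\|Z\| .
$$
Insert (16) and (17). First fix $\ell_0$ large, and then take $\gamma$ small. Young's inequality bounds the last expression by
$$
(1-\eta)\|Z\|^2+C\gamma^2(v^2+|E|).
$$
For small $\gamma$ this is absorbed by $\int\mathcal Q\ge\|Z\|^2$ and (14).

In both cases, (13) now shows that every classical design satisfies
$$
J(A^0)-J(A)\ge c\,(\gamma v^2+\|B\|^2).\tag{19}
$$

**Step 6. Composites.** Let $(\theta,A)\in\mathcal A$ be the limit of classical designs $(\chi^n,A^n)$, with associated quantities $v_n$ and $B_n$. Then $J(A^n)\to J(A)$, and
$$
v_n=\int(1-\chi^n\cdot\chi^0)\ \longrightarrow\ \int(1-\theta\cdot\chi^0)=\frac12\sum_j\|\theta_j-\chi_j^0\|_{L^1}.
$$
Passing to the limit in (19) proves (b). In particular $(\chi^0,A^0)$ solves (A).

If $J(A)=J(A^0)$, then (19) forces $v_n\to0$ and $\|B_n\|\to0$. Hence $\chi^n\to\chi^0$ and $A^n\to A^0$ in $L^2$, so $(\theta,A)=(\chi^0,A^0)$. Together with Lemma 5.1, this proves (a).

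**Step 7. The gap.** Let $T>0$ on an interface of type $k$, and suppose that $J(A^0)=\max I$. Apply Lemma 2.1 to the full family of sources. It shows that $\chi^0$ solves (T), that $\sigma^0=\sigma^*$, and that $\tau=a^0b^0\tau$.

Near that interface the last identity forces $b_k=\lambda_k<\lambda_{k+1}=b_{k+1}$. So $|\sigma^*|^2=S+(b^0)^2T$ jumps upwards on passing from material $k$ to material $k+1$. But (1) requires $|\sigma^*|^2$ to be at least its $k$-th threshold in material $k$, and at most that threshold in material $k+1$. This contradiction proves (c). ∎

The converse rests on a variation of Weierstrass type. Related interface conditions in elasticity are studied in [5].

*Proof of Theorem 4.2.* (a) Laminate a proportion $t$ of conductivity $\lambda'$ into conductivity $\lambda$, with layer normal $n$. The effective conductivity is
$$
\lambda\mathbf I+t\dot A+O(t^2),\qquad\dot A=(\lambda'-\lambda)\Big(\mathbf I-n\otimes n+\frac\lambda{\lambda'}\,n\otimes n\Big).
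$$
The resulting first variation of $J$ has density $-\dot A:\nabla u^\top\nabla u$. By (5),
$$
\nabla u^\top\nabla u=\lambda^{-2}S\,e\otimes e+\frac T{d-1}\,\Pi .
$$

In a thin shell around $\{r=r_0\}$, choose two sets of equal positive measure, filled with materials $j$ and $k$ respectively. In the first, laminate material $k$ with $n=e$. In the second, laminate material $j$ with a measurable choice of $n\perp e$. Use the same $t$ in both, so that the new design belongs to $\mathcal A$. The two densities are
$$
-(\lambda_k-\lambda_j)\Big(T+\frac S{\lambda_j\lambda_k}\Big)\qquad\text{and}\qquad(\lambda_k-\lambda_j)\Big(\frac S{\lambda_k^2}+T+\frac{\lambda_k-\lambda_j}{\lambda_j}\,\frac T{d-1}\Big).
$$
The functions $S$ and $T$ are continuous, and the shell can be arbitrarily thin. So optimality makes the sum of the two densities nonpositive at $r_0$. This sum equals
$$
\frac{(\lambda_k-\lambda_j)^2}{\lambda_j\lambda_k^2}\Big(\frac{\lambda_k^2\,T}{d-1}-S\Big),
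$$
which proves (a).

(b) Suppose that concentric designs $\chi^\gamma$ solve (A) along a sequence $\gamma\to0$. By (10), they converge weakly-$*$ to $\chi^*$. As noted in the proof of Lemma 5.1, their fields satisfy $(S,T)\to(S_0,T_0)$ uniformly near $\rho_i$. Neither of these facts uses (6).

Hence there is a fixed open interval around $\rho_i$ on which, for small $\gamma$, we have $\lambda_k^2T>(d-1)S$ for every $k$, and on which at least two materials occupy positive measure. The essential supports of the $\chi_j^\gamma$ form a finite closed cover of this interval. By connectedness, two of them meet at some $r_0$. This contradicts (a). ∎

## 6. Examples

### 6.1. A Constant Source with Linear Perturbations

Let $\Omega$ be the unit ball of $\mathbb R^d$, with sources $1,\varepsilon x_1,\dots,\varepsilon x_d$. Then $J$ is the mean energy of the random source $1+\varepsilon\,\omega\cdot x$, where $\omega$ is a standard Gaussian vector. Take any materials allowed in (W).

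Here $\psi=r^2/d^2$, so (N) holds for all volumes. There is one interface of each type, and the volume constraints fix their radii. By Theorem 4.1, for all small $\varepsilon>0$ the unique solution of (A) places materials $N,N-1,\dots,1$ in concentric layers from the centre outwards. Thus the design of [10, 6] remains exactly optimal.

However, it no longer attains the value of (T). For the block of degree one we may take $h>0$. Then $U\ge0$, since $U$ minimizes
$$
\int_0^1\big(a^{-1}U'^2+(d-1)b\,r^{-2}U^2-2hU\big)r^{d-1}\,dr .
$$
At an interior zero of $U$ we would have $V=0$, and (3) would then make $U$ negative nearby. So $T>0$ on every interface, and $\max_{\mathcal A}J<\max_{\mathcal T}I$.

### 6.2. A Sharp Threshold without Radial Sources

Let $\Omega$ be the unit disc, with sources $8x_1$ and $8x_2$. Take two isotropic materials with conductivities $1$ and $1+\gamma$, and let $\vartheta=q_1/\pi$. For $A=\mathbf I$ the states are $(1-r^2)x_i$. With $y=r^2$,
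$$
S_0=(1-3y)^2,\qquad T_0=(1-y)^2,\qquad\psi=\tfrac25+10\big(y-\tfrac25\big)^2,\qquad S_0-T_0=4y(2y-1).
$$
Condition (N) holds for $\vartheta\ne1/5$, and there are two cases.

1. If $\vartheta<1/5$, there is a single interface, at $y=1-\vartheta>4/5$. There $0<T_0<S_0$. By Theorem 4.1, for all small $\gamma$ the unique solution of (A) is classical, with the poorer conductor exactly in $\{r^2>1-\vartheta\}$. The value of (T) is strictly larger.

2. If $\vartheta>1/5$, there are two interfaces, at $y=\frac25\pm\frac{1-\vartheta}2$. At the inner one $T_0>S_0$. By Theorem 4.2, for all small $\gamma$ no concentric design is optimal.

The second case persists when a sufficiently weak constant source is added as a third load, since (N) and the strict inequality are stable under this change. After rescaling, these are the sources of Subsection 6.1 with large $\varepsilon$. Hence the smallness of $\varepsilon$ in regime (W) cannot be dropped.
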